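# The Worst-Case Error of Chi-squared Dependence Trees for Distributions Close to a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete distribution on $N$ features is often approximated by a dependence tree. The best tree is found from the mutual informations of pairs of features, and Valiveti and Oommen proposed a chi-squared metric as a cheaper substitute. This paper determines how large the Kullback–Leibler error of the chi-squared tree can be when the best tree has error at most $\varepsilon$. Let $N\ge3$ and $L=\log(N/\varepsilon)\ge1$. For binary features the worst error is, up to absolute constants, $(\varepsilon/L)^{2/N}$ if $N\le L$ and $N/L$ if $N\ge L$. When $L$ and $N/L$ both tend to infinity it is asymptotic to $\kappa N/L$, for an explicit constant $\kappa\approx0.247$. The lower bounds come from tree distributions contaminated by a single pattern. For ternary features the supremum of the error is at least $\lfloor N/3\rfloor\log2$ for every $\varepsilon>0$.

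**Keywords:** Pattern recognition, dependence trees, chi-squared metric, closeness of approximation, lower bounds.

## 1 Introduction

A classifier that works with $N$ discrete features needs their joint distribution $P$ within each class. This is usually too large to store, so it is replaced by an approximation $P_a$. The error of the approximation is measured by

$$I(P,P_a)=\sum_X P(X)\log\frac{P(X)}{P_a(X)}.$$

Logarithms are natural throughout.

A spanning tree $\tau$ on the features gives an approximation $P_\tau$ in which each feature is conditioned only on its parent. Write $D(\tau)=I(P,P_\tau)$. Chow and Liu [5] showed that the best tree $\tau^*$ is a maximum spanning tree (MST) for the mutual information $I^*(x;y)$. To avoid evaluating logarithms, Valiveti and Oommen [7] used the weights

$$I_\chi(x;y)=\sum_{x,y}\frac{(P(x,y)-P(x)P(y))^2}{P(x)P(y)}.$$

We call any MST $\tau_\chi$ for these weights a *chi-squared tree*.

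A tree model is used in the hope that some tree fits the data well. This paper asks how well $\tau_\chi$ must then fit. Let

$$\Psi_k(N,\varepsilon)=\sup\{D(\tau_\chi):D(\tau^*)\le\varepsilon\},$$

where the supremum is over all distributions of $N$ non-constant features with at most $k$ values each, and over all their chi-squared trees. The marginals are known exactly, so sampling error plays no part. Throughout,

$$N\ge3,\qquad \varepsilon>0,\qquad\delta=\varepsilon/N,\qquad L=\log(1/\delta)\ge1.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Put

$$\psi(\rho)=\log(1+\rho)+\frac{1-\rho}{1+\rho}\log(1-\rho),\qquad\kappa=\max_{0<\rho<1}\psi(\rho)\log\frac1{\rho^2}.$$

Numerically, $\kappa\approx0.247$. We prove the following.

1. For binary features,
$$\Psi_2(N,\varepsilon)\asymp\begin{cases}(\varepsilon/L)^{2/N}&\text{if }N\le L,\\ N/L&\text{if }N\ge L.\end{cases}$$
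2. If $L\to\infty$ and $N/L\to\infty$, then $\Psi_2(N,\varepsilon)=(\kappa+o(1))N/L$.
3. For ternary features, $\Psi_3(N,\varepsilon)\ge\lfloor N/3\rfloor\log2$.

Thus three binary features already allow an error of order $(\varepsilon/\log(1/\varepsilon))^{2/3}$ as $\varepsilon\to0$. For any fixed $\varepsilon$, however small, the worst binary error grows like $\kappa N/\log N$.

### 1.1 Earlier Results

Valiveti and Oommen [7] compared the partial derivatives of $I_\chi$ and $I^*$ for binary features. They proved that the two metrics give equally good trees for a class of distributions with equal first-order marginals. In their random binary experiments, $\tau_\chi$ lost on average less than 0.5% of the optimal weight. They gave no general bound on $D(\tau_\chi)$, and remarked that their metric could not be related to $I(P,P_a)$. Result 1 supplies a bound whose order cannot be improved.

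For unbiased binary features, $I^*$ is an increasing function of $I_\chi$ and nothing is lost. Choi et al. [4] use equivalences of this kind for symmetric and Gaussian models. Daskalakis and Pan [6] analyse the correlation-weighted tree on samples from unbiased tree models. Their results for biased features, like those of Bhattacharyya et al. [1], concern mutual information. Boix-Adserà, Bresler and Koehler [2] give the closest negative result. They show that the Chow–Liu algorithm itself can fail near a tree model when closeness is measured on low-order marginals. We know of no published bound on $D(\tau_\chi)$ in terms of $D(\tau^*)$ for unrestricted marginals.

Section 2 collects the facts needed about trees. Section 3 proves the upper bounds, and Section 4 constructs distributions that attain them.

## 2 Dependence Tree Approximation

We write $H$ for entropy, $h$ for the binary entropy function, and $X_A$ for the vector of features in $A$.

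**Theorem 0** (Chow and Liu [5])

For every spanning tree $\tau$,

$$D(\tau)=\sum_xH(x)-H(X)-\sum_{e\in\tau}I^*(e).\tag{1}$$

For a subtree $A$, let $D(A)\ge0$ be the corresponding error for the marginal distribution of $X_A$. If two subtrees meet only in the vertex $s$, then (1) gives

$$D(A\cup B)=D(A)+D(B)+I^*(X_A;X_B\mid s).\tag{2}$$

In particular,

$$I^*(u;v\mid y)\le D(A)\quad\text{if $y$ lies between $u$ and $v$ in $A$.}\tag{3}$$

Similarly, if deleting $e$ splits $\tau$ into $A$ and $B$, then

$$I^*(X_A;X_B)-I^*(e)=D(\tau)-D(A)-D(B)\le D(\tau).\tag{4}$$

We use two standard facts about spanning trees.

* *Path property.* In an MST, every edge on the path from $x$ to $y$ weighs at least as much as $(x,y)$.
* *Symmetric exchange* [3]. If $T,T'$ are spanning trees and $f\in T\setminus T'$, then some $e\in T'\setminus T$ makes both $T-f+e$ and $T'-e+f$ spanning trees.

Pairing the edges of two trees is a familiar device (see [1]). We need the following version.

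**Lemma 1**

There is a bijection $e\mapsto f$ from $\tau^*$ to $\tau_\chi$ with two properties. First, $f$ joins the two components of $\tau^*-e$. Second, $f$ lies on a simple path between the ends of $e$ whose edges all have $I_\chi$-weight at least $I_\chi(e)$.

**Proof:**

Start with $T=\tau_\chi$, and process the edges of $\tau^*$ in non-increasing order of $I_\chi$. We maintain the condition that, for each unprocessed edge, the $T$-path between its ends has no lighter edge. This holds initially by the path property.

To process $e$, choose on its $T$-path an edge $f$ joining the components of $\tau^*-e$, and replace $f$ by $e$. Possibly $f=e$. No other edge of $\tau^*$ joins these components, so $f$ is a still unused edge of $\tau_\chi$. A path that used $f$ can be rerouted through edges of weight at least $I_\chi(e)$, so the condition is preserved. □

## 3 Upper Bounds for the $\chi^2$ Statistic

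In this section all features are binary and $D(\tau^*)\le\varepsilon$. We write $\sigma_x$, $c_{xy}$ and $\rho_{xy}$ for standard deviations, covariances and correlations. Lemma 3 bounds the loss on a single edge, and Lemma 4 limits how such losses accumulate.

Let $\ell(s)=s(1-\log s)$ for $0\le s\le1$, with $\ell(0)=0$, and let $\ell(s)=1$ for $s\ge1$. This function is concave and non-decreasing. It satisfies $\ell(s)\le2\sqrt s$, $h(s)\le\ell(s)$, and $\ell(Cs)\le C\ell(s)$ for $C\ge1$.

We also need a standard change-of-measure estimate. If $I(P,Q)\le d$, then for every function $\phi$,

$$|E_P\phi-E_Q\phi|\le2\sqrt{d\,E_Q\phi^2}+d\max|\phi|.\tag{5}$$

To see this, write $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$. Then apply the Cauchy–Schwarz inequality and $\sum(\sqrt P-\sqrt Q)^2\le I(P,Q)$.

**Lemma 2**

Let $x,y$ have covariance $c$ and correlation $\rho$, and put $z=|\rho|/(\sigma_x\sigma_y)$.

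(a) $I^*(x;y)\le I_\chi(x;y)=\rho^2$. Also $|c|\le\sigma_y^2$, that is, $\sigma_y\ge|\rho|\sigma_x$.

(b) Every ratio $P(x,y)/(P(x)P(y))$ is within $z$ of 1, and $I^*(x;y)\le5|c|\log(1+z)$.

(c) $H(x)\le4\sigma_x$ and $H(x\mid y)\le2\ell(\sigma_x^2(1-\rho^2))$.

(d) If $0<|\rho|<1$, then $I^*(x;y)\le\psi(|\rho|)$. Equality holds when the events $x=1$ and $y=1$ are disjoint and each has odds $|\rho|$.

**Proof:**

Each cell has probability $p=\pi\pm c$, where $\pi$ is the product of its marginals. This gives $I_\chi=\rho^2$. The inequality $\log s\le s-1$ gives $I^*\le I_\chi$. The ratio $c/\sigma_y^2$ is a difference of two conditional probabilities. This proves (a).

The first claim of (b) holds because $\pi\ge\sigma_x^2\sigma_y^2$. For the second we write, as in [1], $I^*=\sum[p\log(p/\pi)-p+\pi]$. Each of the two terms with $p>\pi$ is at most $(p-\pi)\log(p/\pi)\le|c|\log(1+z)$. Each of the other two is at most $c^2/\pi\le|c|\min(1,z)\le|c|\log(1+z)/\log2$.

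For (c), use $h(p)\le\ell(\min(p,1-p))\le2\ell(p(1-p))$, Jensen's inequality, and $E\operatorname{Var}(x\mid y)=\sigma_x^2(1-\rho^2)$.

Part (d) is proved in the Appendix. □

**Lemma 3**

Let $\varepsilon<1$ and $\Lambda=\log(1/\varepsilon)$. Every pair $e,f$ of Lemma 1 satisfies at least one of

$$\text{(i)}\quad I^*(e)-I^*(f)\lesssim\varepsilon^{4/5},\qquad\qquad\text{(ii)}\quad I^*(e)\le15\,(20\varepsilon/\Lambda)^{2/N}.$$

**Proof:**

Write $e=(x,y)$ and $f=(u,v)$, with $u$ on the side of $x$ in $\tau^*-e$. We allow $u=x$ and $v=y$. After complementing features, we may assume that $\rho=\rho_{xy}$, $a=\rho_{ux}$ and $b=\rho_{yv}$ are non-negative. We may also assume $\Lambda\ge100$ and $\rho^2\ge\varepsilon^{4/5}$, since otherwise (i) is immediate. Put

$$w=\sigma_x\sigma_y,\quad w'=\sigma_u\sigma_v,\quad R=\frac w{w'},\quad c=\rho w,\quad z=\frac\rho w,\quad m=\frac{\rho^2}{1+z}=\frac{cz}{1+z}.$$

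Lemma 2(a) gives $ab\le\min(R,1/R)$. The path in Lemma 1 has at most $N-2$ edges other than $f$. Applying Lemma 2(a) along them gives

$$w'\ge\rho^{N-2}w.\tag{6}$$

If $z\le1/2$, then $\rho^2\le3m/2$. If $z>1/2$, then $c\le3m$. Since always $z\le1/c$, Lemma 2(a) and (b) give

$$I^*(e)\le15\,\ell(m).\tag{7}$$

Let $Q(u,x,y,v)=P(u\mid x)P(x,y)P(v\mid y)$. On these four variables, (4) gives

$$I(P,Q)=I^*(u,x;\,y,v)-I^*(e)\le\varepsilon.$$

Under $Q$ the correlation of $u$ and $v$ is $ab\rho$. Put $\xi=|\rho_{uv}-ab\rho|/\rho$. Since $|\rho_{uv}|\ge\rho$, we have $\xi\ge1-ab$.

Let bars denote standardized features, and take $\phi=\bar u\bar v-ab\,\bar x\bar y$. Then $E_Q\phi=0$, $|E_P\phi|=\xi\rho$, and $|\phi|\le1/w'+ab/w\le2/w'$. By Lemma 2(b), $Q\le(1+z)P(u,x)P(y,v)$, so

$$E_Q\phi^2\le(1+z)(1-a^2b^2)\le2\xi(1+z).$$

Now (5) gives $\xi\rho\le2\sqrt{2\varepsilon\xi(1+z)}+2\varepsilon/w'$. Hence

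$$\xi m\le32\varepsilon\qquad\text{or}\qquad\xi\rho w'\le4\varepsilon.\tag{8}$$

*Case 1: $R\le\varepsilon^{-1/10}$.* Since $m\le c=R\rho w'$, (8) gives $\xi m\le32\varepsilon^{9/10}$. To obtain (i) it therefore suffices to prove

$$I^*(e)-I^*(f)\le24\,\ell(\xi m).\tag{9}$$

If $\rho_{uv}<0$, then $\xi\ge1$ and (7) proves this. Otherwise $\rho_{uv}\ge ab\rho\ge0$. With the marginals fixed, mutual information is convex in the covariance and is smallest at zero (compare Lemma 1 of [7]). So $I^*(f)\ge I^*_Q(u;v)$. The Markov property of $Q$ then gives

$$I^*(e)-I^*(f)\le I_Q^*(x;y\mid u)+I_Q^*(u;y\mid v)\le I_Q^*(x;y\mid u)+I_Q^*(x;y\mid v).$$

By symmetry it suffices to bound the first term on the right by $12\ell(\xi m)$. Put $\beta=c/\sigma_x^2=P(y=1\mid x=1)-P(y=1\mid x=0)$, and note that $E\operatorname{Var}(x\mid u)=\sigma_x^2(1-a^2)\le2\xi\sigma_x^2$.

If $z\le1/2$, then $Q(y\mid u)\ge P(y)/2$, so $\operatorname{Var}_Q(y\mid u)\ge\sigma_y^2/4$. Lemma 2(a), applied conditionally on $u$, gives

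$$I_Q^*(x;y\mid u)\le\frac{4\beta^2E\operatorname{Var}(x\mid u)}{\sigma_y^2}\le8\xi\rho^2\le12\,\ell(\xi m).$$

If $z>1/2$, generate $y$ by copying $x$ with probability $\beta$ and drawing an independent bit otherwise. Lemma 2(c) gives

$$I_Q^*(x;y\mid u)\le\beta H(x\mid u)\le2\beta\,\ell(2\xi\sigma_x^2)\le2\,\ell(2\xi c)\le12\,\ell(\xi m).$$

This proves (9).

*Case 2: $R>\varepsilon^{-1/10}$.* Here $ab\le\varepsilon^{1/10}$, so $\xi\ge1/2$. The first alternative of (8), together with (7), gives (i). Assume the second. Then $\rho w'\le8\varepsilon$, and so $w'\le8\varepsilon^{1/5}\rho$.

Consider the cell in which $u$ and $v$ both take their less likely values. The product of its marginals satisfies

$$\pi\le4w'^2\le32\varepsilon^{1/5}\rho w'<\rho w'.$$

Its $P$-probability is $p=\pi\pm|\rho_{uv}|w'$. The minus sign is impossible, so $p\ge\rho w'$. Its $Q$-probability is $q\le\pi+ab\rho w'\le33\varepsilon^{1/10}\rho w'$. By data processing,

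$$\varepsilon\ge p\log(p/q)-p\ge\rho w'(\Lambda/10-\log33-1)\ge\rho w'\Lambda/20.$$

With (6), this gives $\rho^N/z=\rho^{N-1}w\le20\varepsilon/\Lambda$. Lemma 2(b) now yields

$$I^*(e)\le5\rho^2\,\frac{\log(1+z)}z\le5\,(20\varepsilon/\Lambda)^{2/N}\,z^{2/N-1}\log(1+z).$$

The factor $z^{2/N-1}\log(1+z)$ is at most 1 for $z\le1$. For $z\ge1$ it is at most $z^{-1/3}\log(1+z)\le3$. This proves (ii). □

Summing Lemma 3 over all edges would overestimate the error when $N$ is large. The next lemma charges each substantial loss to its own set of features.

**Lemma 4**

Let $0<t\le1$, $J=\min(I^*,t)$ and $\delta^{1/12}<\alpha\le1$. Then

$$\sum_{\tau^*}J-\sum_{\tau_\chi}J\le65N\alpha+\frac{N\min(\kappa,\ell(t))}{L-12\log(1/\alpha)}.$$

**Proof:**

Put $\theta=\sqrt\delta/\alpha^5$, so that $\theta<\alpha$. Call a feature $x$ *rare* if $\sigma_x<\theta$. Define

$$\hat\sigma_x=\max(\sigma_x,\theta),\qquad g(x,y)=\frac{|c_{xy}|}{\hat\sigma_x\hat\sigma_y},\qquad\Phi=\frac{2g}{\alpha^2}-J.$$

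Then $g\le|\rho|$, with equality if neither feature is rare. Also $|\Phi|\le2/\alpha^2$.

*Step 1: moving one end of an edge.* For distinct features $u,y,v$, with $d=I^*(u;v\mid y)$, we claim

$$\Phi(u,v)\le\Phi(u,y)+4\alpha+\frac{6\sqrt d}{\alpha^2\theta}.\tag{10}$$

Let $Q=P(u\mid y)P(y,v)$, so that $I(P,Q)=d$ on these three features. Take $\phi=(u-Eu)(v-Ev)$. Then $|\phi|\le1$, $E_Q\phi=c_{uy}c_{yv}/\sigma_y^2$, and $E_Q\phi^2\le E_Q|\phi|\le\sigma_u\sigma_v$. Consequently

$$g(u,v)\le\lambda\,g(u,y)+\frac{3\sqrt d}\theta,\qquad\text{where }\lambda=\frac{|c_{yv}|\hat\sigma_y}{\sigma_y^2\hat\sigma_v}.\tag{11}$$

This follows from (5) if $d\le\theta^2$, and from $g\le1$ otherwise. If $y$ is rare, then $\lambda\le1$ by Lemma 2(a). If it is not, then $\lambda\le|\rho_{yv}|$. Thus $G=(1-\lambda)g(u,y)$ is non-negative.

Let $\Delta=J(u,y)-J(u,v)$. By (11), it suffices to show $\Delta\le4\alpha+2G/\alpha^2$. We may assume $\Delta>0$. Then

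$$\Delta\le I^*(u;y)-I^*(u;v)\le\min\{I^*(u;y),\,H(y\mid v)\}.$$

If $u$ or $y$ is rare, Lemma 2(c) gives $\Delta\le4\alpha$. Otherwise $\Delta\le\rho_{uy}^2\le g(u,y)$, and Lemma 2(c) gives $\Delta^2\le4(1-\rho_{yv}^2)\le8(1-\lambda)$. Hence $\Delta\le2G^{1/3}\le2\alpha+2G/\alpha^2$. This proves (10).

*Step 2: dividing $\tau^*$ into blocks.* Root $\tau^*$, and let $K=\lceil\alpha^{-3}\rceil$. Repeatedly select a lowest vertex whose remaining subtree has at least $K$ vertices, and delete that subtree. Let $S$ consist of the selected vertices and the root. Then $|S|-1\le N/K$, and every component of $\tau^*-S$ has fewer than $K$ vertices.

The edges meeting one such component form a *block*. Each edge with both ends in $S$ is also a block. A block has a top vertex, which lies in $S$. Its other vertices in $S$ are called its *exits*. Its children are the blocks whose tops are its exits. Let $V_s$ be the subtree of $\tau^*$ rooted at $s$.

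Assembling $\tau^*$ from the bottom up, and applying (2) at each step, gives

$$\sum_B\Big[D(B)+\sum_{s\text{ exit of }B}I^*(X_B;X_{V_s}\mid s)\Big]\le\varepsilon.\tag{12}$$

Next list the blocks in depth-first preorder. Let $U_B$ be the union of the root and the blocks preceding $B$. This is a subtree meeting $B$ only in its top, so (2) gives

$$\sum_BI^*(X_B;X_{U_B}\mid\operatorname{top}(B))\le\varepsilon.\tag{13}$$

The same holds when the order of siblings is reversed everywhere, including among the blocks at the root. Any block other than $B$ and its descendants precedes $B$ in at least one of the two lists.

Let $\varepsilon_B$ be the sum of the terms for $B$ in (12) and in the two versions of (13). Then $\sum_B\varepsilon_B\le3\varepsilon$. Suppose that $u\in B\setminus S$, and that the first vertex of $S$ on the $\tau^*$-path from $u$ to $v$ is $s\ne v$. Either $s$ is an exit and $v\in V_s$, or $s$ is the top and $v$ lies in one of the two sets $U_B$. In both cases,

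$$I^*(u;v\mid s)\le\varepsilon_B.\tag{14}$$

*Step 3: comparing an arbitrary tree with $\tau^*$.* Let $T$ be a spanning tree, given the same root. For $u\notin S$, let $v(u)$ be its parent in $T$. Let $s(u)$ be the first vertex of $S$ on the $\tau^*$-path from $u$ to $v(u)$, or $v(u)$ itself if there is none.

Each arc $u\to s(u)$ either goes to a $T$-parent or ends in $S$, where no arc starts. These arcs therefore form a forest. The $\tau^*$-paths of any $j$ of them cover at least $j$ edges, since fewer edges cannot span a forest with $j$ edges. By Hall's theorem, we can choose distinct edges $e(u)$ of $\tau^*$ with $e(u)$ on the path from $u$ to $s(u)$.

Write $e(u)=(x,y)$, with $x$ nearer to $u$. Apply (10) to the three moves

$$(u,v(u))\to(u,s(u))\to(u,y)\to(x,y),$$

omitting any that changes nothing. Each has $d\le\varepsilon_{B(u)}$, where $B(u)$ is the block containing $u$. For the first move this is (14), and for the others it is (3). By the Cauchy–Schwarz inequality, $\sum_{u\notin S}\sqrt{\varepsilon_{B(u)}}\le\sqrt{3KN\varepsilon}$. Each tree has $|S|-1$ edges left over. Since $\alpha^{-3}\le K\le2\alpha^{-3}$, we obtain

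$$\sum_T\Phi-\sum_{\tau^*}\Phi\le12N\alpha+\frac{18\sqrt{3KN\varepsilon}}{\alpha^2\theta}+\frac{4N}{K\alpha^2}\le61N\alpha.\tag{15}$$

*Step 4: returning to $\tau_\chi$.* Let $F$ be the forest induced by $\tau_\chi$ on the features that are not rare. Choose an MST $T$ for $g$ that contains as many edges of $F$ as possible.

We claim $F\subseteq T$. If $f\in F\setminus T$, symmetric exchange gives an edge $e\in T\setminus\tau_\chi$ with $g(e)\le|\rho_e|\le|\rho_f|=g(f)$. Then $T-e+f$ contradicts the choice of $T$.

Since $\sum_Tg\ge\sum_{\tau^*}g$, (15) implies

$$\sum_{\tau^*}J-\sum_{\tau_\chi}J\le61N\alpha+\sum_{T\setminus F}J.$$

Edges with $J\le4\alpha$ contribute at most $4N\alpha$ to the last sum. By Lemma 2(c), both ends of each remaining edge have standard deviation above $\alpha$, so neither is rare. These edges form a forest on the components of $F$. Rooting that forest, we assign each such edge $(x,y)$ to a different component, one that contains an end $x$.

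Suppose this component has $n$ features. The $\tau_\chi$-path from $x$ to $y$ leaves it within $n$ steps, and the first feature outside it is rare. The path property and Lemma 2(a) give $|\rho_{xy}|^n\alpha<\theta$, that is,

$$n\log(1/\rho_{xy}^2)>L-12\log(1/\alpha).$$

The product $J(x,y)\log(1/\rho_{xy}^2)$ is at most $\kappa$ by Lemma 2(d). It is also at most $J\log(1/J)\le\ell(t)$ by Lemma 2(a). Hence

$$J(x,y)\le\frac{n\min(\kappa,\ell(t))}{L-12\log(1/\alpha)}.$$

The sizes $n$ sum to at most $N$, and the lemma follows. □

**Theorem 1**

(a) If $N\le L$, then $\Psi_2(N,\varepsilon)\lesssim(\varepsilon/L)^{2/N}$.

(b) Always $\Psi_2(N,\varepsilon)\lesssim N/L$. Moreover $\Psi_2(N,\varepsilon)\le(\kappa+o(1))N/L$ as $L\to\infty$, uniformly in $N$.

**Proof:**

By (1), $D(\tau_\chi)\le\varepsilon+\sum_{\tau^*}I^*-\sum_{\tau_\chi}I^*$. For (b), apply Lemma 4 with $t=1$, so that $J=I^*$. The choices $\alpha=\delta^{1/24}$ and, for large $L$, $\alpha=L^{-2}$ give the two claims.

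For (a), put $\mu=(\varepsilon/L)^{2/N}$ and $t=\min(1,180\mu)$. Since $N\le L$, we have $L/2\le\Lambda\le L$. Thus any fixed power of $L$ times any fixed positive power of $\varepsilon$ is bounded. Split $I^*=J+(I^*-t)_+$.

In alternative (ii) of Lemma 3 we have $I^*(e)\le t$. Therefore

$$\varepsilon+\sum_{\tau^*}(I^*-t)_+-\sum_{\tau_\chi}(I^*-t)_+\lesssim L\varepsilon^{4/5}\lesssim(\varepsilon/L)^{2/3}\le\mu.$$

If $N\le48$, the contribution of $J$ is at most $48t\lesssim\mu$. If $N\ge49$, use Lemma 4 with $\alpha=\delta^{1/24}$. Its two terms are controlled by

$$N\alpha\le L\varepsilon^{1/24}\lesssim(\varepsilon/L)^{2/49}\le\mu,\qquad\frac{N\ell(t)}L\le180\mu\,\frac{N+2\log(L/\varepsilon)}L\le900\mu.$$

This proves (a). □

## 4 Worst-Case Distributions

The proofs above suggest where to look for a bad distribution. A chain of well-correlated features can lead from a common event to a very rare one, and correlations between very rare events can be altered at almost no cost in $I(P,P_a)$.

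Fix $0<\rho<\lambda<1$ and $k\ge2$. Let the *heads* $y_1,\dots,y_k$ form the stationary binary Markov chain in which each value 1 has odds $\rho$ and no two consecutive values are 1. Consecutive heads have correlation $-\rho$ and mutual information $\psi(\rho)$.

Each head begins a sequence of features $Y_i$, called a *tooth*. Every later feature of a tooth is the product of its predecessor and an independent bit, chosen so that the odds of the value 1 are multiplied by $\lambda^2$. This defines a tree distribution $Q$ whose tree is a comb. Correlations multiply along its paths, so features in different teeth have correlation at most $\rho$ in absolute value.

For $0<\eta<1$, let $P$ produce the all-ones pattern with probability $\eta$, and a sample from $Q$ otherwise.

**Lemma 5**

(a) Two features with odds $o,o'$ and correlation $r$ under $Q$ have, under $P$, the correlation

$$\frac{r\sqrt{oo'}+\eta}{\sqrt{(o+\eta)(o'+\eta)}}.\tag{16}$$

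For consecutive features of a tooth this is at least $\lambda$.

(b) For $P$, we have $D(\tau^*)\le(2k-1)h(\eta)$.

(c) For $P$ and any spanning tree $\tau$,

$$D(\tau)\ge(1-\eta)(k-1)\psi(\rho)-h(\eta)-{\sum}'I^*(e),$$

where $\sum'$ runs over the edges of $\tau$ that join different teeth.

**Proof:**

Let $p,p'$ be the means under $Q$. Under $P$, the covariance is $(1-\eta)(1-p)(1-p')(r\sqrt{oo'}+\eta)$ and the first variance is $(1-\eta)(1-p)^2(o+\eta)$. This gives (16). For consecutive features of a tooth, $r=\lambda$ and $o'=\lambda^2o$. Then (16) equals $\sqrt{(o'+\eta)/(o+\eta)}\ge\lambda$.

For any vector $W$ of features,

$$0\le H_P(W)-(1-\eta)H_Q(W)\le h(\eta).\tag{17}$$

Each tooth remains a Markov chain under $P$, because a value 1 determines all earlier features and a value 0 determines all later ones. By (1), the error of the comb is

$$\sum_iH(Y_i)-H(X)+\sum_{i<k}\big[H(y_i,y_{i+1})-H(y_i)-H(y_{i+1})\big].$$

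This vanishes under $Q$ and has $2k-1$ positive terms, so (17) gives (b).

The edges of $\tau$ inside a tooth form a forest. By (1), their total mutual information is at most $\sum_{x\in Y_i}H(x)-H(Y_i)$. Hence $D(\tau)\ge\sum_iH(Y_i)-H(X)-\sum'I^*(e)$. Under $Q$ we have $\sum_iH(Y_i)-H(X)=(k-1)\psi(\rho)$, so (17) gives (c). □

**Theorem 2**

(a) If $N\le L$, then $\Psi_2(N,\varepsilon)\gtrsim(\varepsilon/L)^{2/N}$.

(b) If $L\to\infty$ and $N/L\to\infty$, then $\Psi_2(N,\varepsilon)\ge(\kappa-o(1))N/L$.

(c) If $N\ge L$, then $\Psi_2(N,\varepsilon)\gtrsim N/L$.

**Proof:**

(a) Use two teeth, of lengths $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. For a small absolute constant $\rho_0\le1/20$, take

$$\rho=\rho_0(\varepsilon/L)^{1/N},\qquad\lambda=4\rho,\qquad\eta=\rho\lambda^{N-1}.$$

Then $\eta\le\varepsilon/(20L)$. As $L\ge3$, Lemma 5(b) gives

$$D(\tau^*)\le3\ell(\eta)\le\frac{3\varepsilon}{20L}(4+2L)\le\varepsilon.$$

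The last features of the two teeth have odds $o,o'\ge\eta$ under $Q$, with $\sqrt{oo'}=\rho\lambda^{N-2}$. Under $Q$ they are never both 1, so $r=-\sqrt{oo'}$. By (16), their correlation under $P$ is at least

$$\frac{\eta-oo'}{2\sqrt{oo'}}\ge\frac{\lambda-\rho}2>\rho.$$

The heads have correlation $(\eta-\rho^2)/(\rho+\eta)$. This is below $\rho$ in absolute value, since $\eta\le16\rho^3<\rho^2$.

The edge $(y_1,y_2)$ is therefore strictly the lightest on the cycle that runs down one tooth and up the other. It belongs to no chi-squared tree. In any such tree, some other feature $x$ lies between the heads, and $P(x=1)\le\rho\lambda^2+\eta\le32\rho^3$. By (3) and (17),

$$D(\tau_\chi)\ge I^*(y_1;y_2\mid x)\ge I^*(y_1;y_2)-H(x)\ge(1-\eta)\psi(\rho)-2\ell(32\rho^3).$$

Since $\psi(\rho)/\rho^2\to1$ as $\rho\to0$, this is at least $\rho^2/4$ when $\rho_0$ is small enough.

(b) Fix $\rho$ attaining the maximum that defines $\kappa$, and fix $\lambda\in(\rho,1)$. Take $\eta=\delta/L$, so that $\ell(\eta)\le2\delta$. Let $n$ be least such that $\rho\lambda^{2(n-1)}\le\eta(1-\lambda)/2$. Then $n=(1+o(1))L/\log(1/\lambda^2)$.

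Divide the features into $k=\lfloor N/n\rfloor$ teeth, each of length at least $n$. Both $n$ and $k$ tend to infinity. Once $n\ge4$, Lemma 5(b) gives $D(\tau^*)\le4k\delta\le\varepsilon$.

The $n$th features of the teeth have a common odds $o\le\eta(1-\lambda)/2$ under $Q$. By (16), any two of them have correlation at least $(\eta-o)/(\eta+o)\ge\lambda$ under $P$. So the edges with correlation at least $\lambda$ connect all the features. Consequently every edge of every chi-squared tree has absolute correlation at least $\lambda$.

Suppose such an edge joins different teeth, and let $o$ now be the smaller of the odds of its ends under $Q$. Then (16) gives $\lambda\le\rho+\eta/o$. The corresponding end therefore equals 1 with $P$-probability at most $\eta+\eta/(\lambda-\rho)$. The mutual information of the edge is thus $O(\delta)$, with a constant depending on $\lambda$. Lemma 5(c) yields

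$$D(\tau_\chi)\ge(1-o(1))k\psi(\rho)-O(N\delta)=\Big(\psi(\rho)\log\frac1{\lambda^2}-o(1)\Big)\frac NL.$$

Letting $\lambda$ decrease to $\rho$ proves (b).

(c) By (b), there is an absolute $L_0\ge1$ such that $\Psi_2\ge\kappa N/(2L)$ whenever $L\ge L_0$ and $N\ge L_0L$. For fixed $N$, increasing $L$ cannot increase $\Psi_2$. Put $L'=\max(L,L_0)\le L_0L$.

If $N\ge L_0L'$, increasing $L$ to $L'$ gives $\Psi_2\ge\kappa N/(2L_0L)$. Otherwise $N/L<L_0^2$. Increasing $L$ to $N$ and using (a) then gives $\Psi_2\gtrsim1\gtrsim N/L$. □

Theorems 1 and 2 establish results 1 and 2 of the Introduction. The binary guarantee rests on the inequality $\sigma_y\ge|\rho|\sigma_x$, which forces the teeth to be long. A third value lets one feature record both a common event and a rare one, and the guarantee then disappears.

**Theorem 3**

For every $N\ge3$ and $\varepsilon>0$, $\Psi_3(N,\varepsilon)\ge\lfloor N/3\rfloor\log2$.

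**Proof:**

Fix $0<r<1$, and define three features $x,y,u$ as follows.

* With probability $1-2\eta$: $u=0$, and $x,y$ are fair bits with correlation $r$.
* With probability $\eta$: $u=1$, $x=2$, and $y$ is a fair bit.
* With probability $\eta$: $u=2$, $y=2$, and $x$ is a fair bit.

The events $x=2$ and $u=1$ coincide, and merging values cannot increase $I_\chi$. Hence $I_\chi(x;u)\ge1$, and likewise $I_\chi(y;u)\ge1$. The cells involving the value 2 contribute $O(\eta)$ to $I_\chi(x;y)$, so $I_\chi(x;y)\to r^2<1$ as $\eta\to0$.

For small $\eta$ the chi-squared tree is therefore $x-u-y$. Its error is

$$I^*(x;y\mid u)=(1-2\eta)\big[\log2-h((1-r)/2)\big].$$

The tree $u-x-y$ has error $I^*(u;y\mid x)\le H(u)$, which tends to 0 with $\eta$.

Take $\lfloor N/3\rfloor$ independent copies, and add independent fair bits to reach $N$ features. Edges between independent groups have weight zero in both metrics. Every chi-squared tree thus contains $x-u-y$ in each copy, and by (1) the errors add. Let $\eta\to0$ and then $r\to1$. □

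**Remark:**

In each construction the lower bound holds for every chi-squared tree, so no rule for breaking ties avoids it. Nor do the examples depend on zero probabilities. After a sufficiently small perturbation, every chi-squared tree is still a chi-squared tree of the original distribution, and by (1) all errors change arbitrarily little.

## 5 Conclusion

We have determined, up to absolute constants, the worst error of the chi-squared tree for $N\ge3$ binary features within $\varepsilon$ of a tree, for all $L=\log(N/\varepsilon)\ge1$. The error tends to zero with $\varepsilon$, but the exponent is only $2/N$. For fixed $\varepsilon$ it grows as $\kappa N/\log N$, and one contaminating pattern suffices to reach that rate. For ternary features, no bound in terms of $N$ and $\varepsilon$ alone tends to zero with $\varepsilon$.

These are worst-case statements, and they are consistent with the good average behaviour reported in [7]. They show that any stronger general guarantee needs a further assumption, such as one that excludes very rare feature values. The leading constant in the range $N=O(L)$ remains open.

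## Appendix

**Proof of Lemma 2(d)**

After complementing a feature, assume $0<\rho<1$. A standardized binary feature takes the values $\exp(s)$ and $-\exp(-s)$, for some real $s$, with probabilities proportional to $\exp(-s)$ and $\exp(s)$. Let $s,s'$ be these parameters for $x,y$, and put

$$a=2\cosh(s+s'),\qquad b=2\cosh(s-s').$$

We have $P(x,y)=P(x)P(y)(1+\rho\bar x\bar y)$. Always $a,b\ge2$, and non-negativity of the cells requires $b\le\rho+1/\rho$.

For $r=\pm\rho$, define

$$A_r(2\cosh\omega)=\sum_\pm\big(\exp(\mp\omega)+r\big)\log\big(1+r\exp(\pm\omega)\big),$$

with $0\log0=0$. Summing over the four cells gives

$$I^*(x;y)=\frac{A_\rho(a)+A_{-\rho}(b)}{a+b}.$$

The derivative of $A_r(2\cosh\omega)$ with respect to $\omega$ is

$$\exp(\omega)\log(1+r\exp(-\omega))-\exp(-\omega)\log(1+r\exp(\omega))=2\sinh\omega\int_0^r\frac{t\,dt}{1+2t\cosh\omega+t^2}.$$

Hence

$$A'_\rho(a)=\int_0^\rho\frac{t\,dt}{1+at+t^2},\qquad A'_{-\rho}(b)=\int_0^\rho\frac{t\,dt}{1-bt+t^2}.$$

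The second expression increases with $b$, so $A_{-\rho}$ is convex. The first satisfies

$$A'_\rho(a)\le A_\rho'(2)=\log(1+\rho)-\frac\rho{1+\rho}\le\psi(\rho),$$

because $-(1-\rho)\log(1-\rho)\le\rho$.

It follows that $A_\rho(a)+A_{-\rho}(b)-(a+b)\psi(\rho)$ is largest at $a=2$, with $b$ at an end of its range. It remains to check that $I^*\le\psi(\rho)$ at these two points. At $b=2$,

$$I^*=\tfrac12(1+\rho)\psi(\rho)\le\psi(\rho).$$

At $b=\rho+1/\rho$,

$$I^*=\frac{2\rho(1+\rho)\log(1+\rho)+(1-\rho^2)\log(1-\rho^2)}{(1+\rho)^2}=\psi(\rho).$$

This proves the inequality. In the last case one cell is empty, and complementing one feature gives two disjoint events, each with odds $\rho$. □
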